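# Transport of measures and volume preservation by quasi-subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subdifferentials of convex functions can transport an absolutely continuous probability measure to any other probability measure. The subdifferential of a finite convex function on $\mathbb R^n$ preserves volume only if the function is quadratic. In quasiconvex optimization, the $H$-, $O$- and $R$-quasi-subdifferentials have no extra parameter, so it is natural to ask how they act on measures.

In this paper, we answer the two corresponding questions for $n\ge 2$. Let $\mu$ be absolutely continuous and $\nu$ atomless (and carried by the unit sphere in case $O$). We show that a quasi-subdifferential of a quasiconvex function which takes each value on a $\mu$-null set transports $\mu$ to $\nu$ if and only if exactly one coupling satisfies $\langle v,x\rangle\ge\varepsilon$, where $\varepsilon=1,0,-1$, respectively. We then classify the nonconstant continuous quasiconvex functions $f$ on $\mathbb R^n$ whose quasi-subdifferentials preserve volume on $\{\inf f<f<\sup f\}$. There are none in cases $H$ and $O$. In case $R$, their level surfaces are hyperbolic affine spheres, and they correspond bijectively to an explicit infinite-dimensional class of essentially $O$-evenly quasiconvex functions.

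**Keywords:** quasi-subdifferential, quasiconjugate function, evenly quasiconvex function, transport of measures, affine sphere

## 1 Introduction

Two classical theorems describe how subdifferentials of convex functions act on measures. By Brenier [1] and McCann [13], an absolutely continuous probability measure is transported to any probability measure by the gradient of a convex function. By Jörgens [10], Calabi [2] and Pogorelov [14], a finite convex function on $\mathbb R^n$ whose subdifferential preserves volume is quadratic, see [5] for the nonsmooth version.

For quasiconvex functions, the Greenberg–Pierskalla subdifferential [9] is a cone and specifies only directions. Thach [17] and Suzuki [16] study its sections by the conditions $\langle v,x\rangle=1,0,-1$, called the $H$-, $O$- and $R$-quasi-subdifferentials. In the optimality conditions of [16], these operators send primal solutions to solutions of three quasiconjugate dual problems. For smooth $f$ with $\nabla f(x)\ne0$, the $H$- and $R$-quasi-subdifferentials equal $\nabla f(x)/|\langle\nabla f(x),x\rangle|$ where they are nonempty. Hence we ask: which measures do quasi-subdifferentials connect, and when do they preserve volume?

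To our knowledge, these questions have not been studied. The closest result for the first is due to De Pascale and Pegon [4]. They integrate cyclically quasi-monotone operators, and obtain a quasiconvex potential which prescribes the direction of a supremal optimal transport. We characterize when the whole transport map is a quasi-subdifferential, and show that the map is then unique (Theorem 3).

The closest results for the second question belong to affine geometry. A single smooth proper affine sphere is characterized by the action of its polarity map on cone measures, see Klartag [11, Section 5]. By Cheng and Yau [3], each proper convex cone is foliated by homothetic hyperbolic affine spheres, see also [6, 12]. That foliation does not give a volume preserving quasi-subdifferential. We show that one must instead take one normalized affine sphere from each member of a continuous increasing family of cones. Every such family works, and there are no other solutions among nonconstant continuous quasiconvex functions (Theorem 6). No differentiability is assumed.

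Section 2 contains notation and known results. Section 3 treats the transport of measures, and Section 4 gives the classification.

## 2 Preliminaries

Let $n\ge2$, and let $|E|$ be the Lebesgue measure of $E\subset\mathbb R^n$. Functions take values in $\overline{\mathbb R}=[-\infty,\infty]$, and continuity refers to the usual topology of $\overline{\mathbb R}$. We write $\mathrm{lev}(f,\le,\alpha)=\{x:f(x)\le\alpha\}$, and similarly for $<$. For $\varepsilon\in\{1,0,-1\}$, put
$$\partial^\varepsilon f(x)=\{v:\ \langle v,x\rangle=\varepsilon,\ \ f(y)\ge f(x)\text{ whenever }\langle v,y\rangle\ge\varepsilon\}.$$
These are the quasi-subdifferentials $\partial^Hf$, $\partial^Of$, $\partial^Rf$ of [16], in this order. If $f$ is continuous, their graphs are closed in $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$. The $R$-quasiconjugate of $f$ is
$$f^R(v)=-\inf\{f(x):\langle v,x\rangle\ge-1\}.$$

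A function is $H$-, $O$- or $R$-evenly quasiconvex if each $\mathrm{lev}(f,\le,\alpha)$ is an intersection of sets $\{x:\langle v,x\rangle<\varepsilon\}$ with the corresponding $\varepsilon$. In the last two cases it is called *essentially* so if each local minimizer $x$ with $f(x)<\sup f$ is a global minimizer [16]. We put
$$\Omega_f=\{x:\inf f<f(x)<\sup f\}.$$

The *cone volume* of a $\sigma$-compact set $E$ is
$$V(E)=|\{tx:x\in E,\ 0\le t\le1\}|.$$
It is continuous along increasing sequences, and along decreasing sequences of compact sets. The support function of a closed convex set $K$ is denoted by $h_K$, and its recession cone by $K_\infty$.

Let $h$ be a finite sublinear function on an open convex cone $C$. Its convex subdifferential $\partial h(x)$ consists of all $v$ such that $\langle v,\cdot\rangle\le h$ on $C$, with equality at $x$. For $\varepsilon=\pm1$, we call $h$ *$\varepsilon$-expanding* if
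$$V(E)\le V(\partial h(E))$$
for each compact, and hence each $\sigma$-compact, subset $E$ of $\{x\in C:h(x)=\varepsilon\}$.

A *proper cone* is a nonempty open convex cone which contains no line. If $C$ is proper, then so is
$$C^*=\{v:\langle v,x\rangle<0\text{ for all }x\in\mathrm{cl}\,C\setminus\{0\}\},$$
and $C^{**}=C$. We need the following existence theorem.

**Theorem 1.** ([3], see [12, Section 7]) *Let $D\subset\mathbb R^{n-1}$ be nonempty, bounded, open and convex. There is a unique convex function $u$, continuous on $\mathrm{cl}\,D$ and negative and smooth in $D$, such that*
$$\det\nabla^2u=(-u)^{-n-1}\ \text{ in }D,\qquad u=0\ \text{ on }\mathrm{bd}\,D.$$

Given a proper cone $C$, choose orthonormal coordinates with $x_n>0$ on $\mathrm{cl}\,C\setminus\{0\}$. Apply Theorem 1 to $D=\{y:(y,1)\in C\}$, and define
$$w_C(ty,t)=tu(y),\qquad M(C)=\{x\in C:w_C(x)\le-1\}.$$
The function $w_C$ is sublinear and continuous on $\mathrm{cl}\,C$, and vanishes exactly on $\mathrm{bd}\,C$. The set $M(C)$ is closed and strictly convex. Its smooth boundary is the *hyperbolic affine sphere* of $C$ with affine mean curvature $-1$. It does not depend on the coordinates, see also Lemma 3. We have
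$$V(\nabla w_C(E))=V(E)\qquad\text{for each compact }E\subset\mathrm{bd}\,M(C).\tag{1}$$
Indeed, if $E=\{(y,1)/(-u(y)):y\in Q\}$, then $V(E)=\frac1n\int_Q(-u)^{-n}$. The injective map
$$(y,t)\mapsto t\nabla w_C(y,1)=t\big(\nabla u,\ u-\langle\nabla u,y\rangle\big),\qquad t>0,$$
has absolute Jacobian $t^{n-1}(-u)\det\nabla^2u=t^{n-1}(-u)^{-n}$, which gives (1).

For $K\subset\mathbb R^n$, put $K^-=\{v:\langle v,x\rangle\le-1\text{ for all }x\in K\}$.

**Theorem 2.** ([8], see [12, Theorem 3]) *For each proper cone $C$, the map $\nabla w_C$ sends $\mathrm{bd}\,M(C)$ onto $\mathrm{bd}\,M(C^*)$. Consequently, $M(C)^-=M(C^*)$.*

## 3 Transport of measures by quasi-subdifferentials

In this section, we treat the three quasi-subdifferentials together. We begin with a lemma on the set
$$N(x)=\{v\ne0:\ f(y)\ge f(x)\text{ whenever }\langle v,y-x\rangle>0\}.$$

**Lemma 1.** *Let $f$ be quasiconvex. At almost every $x$, the function $f$ is continuous, and either $x$ is a local minimizer or $N(x)$ is contained in a ray from the origin. Moreover, $f$ has at most countably many local minimum values.*

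*Proof.* Each discontinuity point lies on the boundary of a convex set $\mathrm{lev}(f,\le,r)$ with $r$ rational, and these boundaries are null. Each local minimum value is the infimum of $f$ on a ball with rational center and radius.

For such an open ball $W$, let $X_W$ be the set of all $x$ which are not local minimizers and admit $v_1,v_2\in N(x)$ with $\langle v_1,\cdot\rangle>0>\langle v_2,\cdot\rangle$ on $W$. It suffices to show that each $X_W$ is null.

Suppose that $x,y\in X_W$ and $y-x\in(0,\infty)W$. Then $f\ge f(x)$ near $y$, and $f(x)\ge f(y)$. Thus $y$ is a local minimizer, a contradiction. If $X_W\neq\emptyset$, the cone $(0,\infty)W$ is open, so $\mathrm{cl}\,X_W$ contains no such pair either. Hence $\mathrm{cl}\,X_W$ meets each line parallel to a fixed vector of $W$ at most once, and it is null by Fubini's theorem. □

For Borel probability measures $\mu,\nu$ on $\mathbb R^n$, let $\Pi_\varepsilon$ be the set of probability measures on $\{(x,v):\langle v,x\rangle\ge\varepsilon\}$ with marginals $\mu$ and $\nu$.

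**Theorem 3.** *Let $\varepsilon\in\{1,0,-1\}$. Assume that $\mu$ is absolutely continuous and $\nu$ is atomless. If $\varepsilon=0$, assume also that $\nu$ is carried by the unit sphere. Then the following statements are equivalent:*

*(i) there are a quasiconvex function $f$ with $\mu(\{f=\alpha\})=0$ for all $\alpha\in\overline{\mathbb R}$, and a Borel map $T$ sending $\mu$ to $\nu$, such that $T(x)\in\partial^\varepsilon f(x)$ for $\mu$-a.e. $x$,*

*(ii) $\Pi_\varepsilon$ has exactly one element,*

*(iii) $\Pi_\varepsilon$ is nonempty, and each of its elements is carried by $\{\langle v,x\rangle=\varepsilon\}$.*

*In this case $T$ is unique $\mu$-a.e., and $f$ can be chosen $H$-, $O$- or $R$-evenly quasiconvex for $\varepsilon=1,0,-1$, respectively.*

*Proof.* (i)⇒(ii). The law of $(x,T(x))$ belongs to $\Pi_\varepsilon$. For $v\ne0$, define the upper semicontinuous (usc) function
$$\varphi(v)=\inf\{f(y):\langle v,y\rangle>\varepsilon\}.$$
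By Lemma 1, $\mu$-a.e. $x$ is a continuity point of $f$ and is not a local minimizer. For such $x$, the inequality $\langle v,x\rangle\ge\varepsilon$ implies $\varphi(v)\le f(x)$. Therefore $\varphi(T(x))=f(x)$ a.e., and
$$\int\arctan\varphi\,d\nu=\int\arctan f\,d\mu.$$

Let $\pi\in\Pi_\varepsilon$. Since $\varphi(v)\le f(x)$ holds $\pi$-a.e., equality holds $\pi$-a.e. As $x$ is not a local minimizer, equality implies $\langle v,x\rangle=\varepsilon$ and $v\in N(x)$. By Lemma 1, $v$ is a positive multiple of $T(x)$ $\pi$-a.e., and the normalization gives $v=T(x)$. This proves (ii) and the uniqueness of $T$.

(ii)⇒(iii). Suppose that $\pi\in\Pi_\varepsilon$ charges an open rectangle on which $\langle v,x\rangle>\varepsilon$. The restriction of $\pi$ to it has atomless marginals, so they have another coupling. Substituting this coupling gives a second element of $\Pi_\varepsilon$.

(iii)⇒(i). Let $\Gamma$ be the support of some $\pi\in\Pi_\varepsilon$. On $\Gamma$ we have $v\ne0$ and $\langle v,x\rangle=\varepsilon$. For $z=(x,v)$ and $z'=(x',v')$ in $\Gamma$, write $z\prec z'$ if $\langle v,x'\rangle>\varepsilon$.

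We first exclude cycles $z_1\prec\dots\prec z_k\prec z_1$ by the perturbation argument of [7]. Given a cycle, choose neighborhoods $U_i\times W_i$ of $z_i$ such that $\langle v,x\rangle>\varepsilon$ for $v\in W_i$ and $x\in U_{i+1}$, with indices modulo $k$. Let $\pi_i$ be the normalized restriction of $\pi$ to $U_i\times W_i$, with marginals $\mu_i,\nu_i$. For small $\delta>0$, the measure
$$\pi+\delta\sum_i(\mu_{i+1}\otimes\nu_i-\pi_i)$$
belongs to $\Pi_\varepsilon$ and contradicts (iii).

Thus $\Gamma$ is cyclically quasi-monotone. We need a potential with more properties than the one given by [4], and construct it directly. As in [4], we use the transitive closure $\ll$ of $\prec$ and the countable base device of [15].

The relation $\ll$ is irreflexive and open in $\Gamma\times\Gamma$. Let $B_1,B_2,\dots$ be the nonempty intersections of $\Gamma$ with closed rational balls, and put
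$$\psi(z)=\sum\{2^{-k}:\ z'\ll z\text{ for all }z'\in B_k\}.$$
Since the $B_k$ are compact, $\psi$ is lower semicontinuous. If $z\prec z'$, each $B_k$ counted in $\psi(z)$ is counted in $\psi(z')$, and a small $B_k$ containing $z$ is counted only in $\psi(z')$. Hence $\psi(z)<\psi(z')$. Define
$$f(y)=\sup\{\psi(x,v):(x,v)\in\Gamma,\ \langle v,y\rangle\ge\varepsilon\},\qquad\sup\emptyset=0.$$
This function is evenly quasiconvex of the required type, and $f(x)\ge\psi(x,v)$ on $\Gamma$.

For $G\subset\Gamma$, the convex set $K(G)=\{y:\langle v,y\rangle\le\varepsilon\text{ for all }(x,v)\in G\}$ has null boundary. For $(x,v)\in\Gamma$, the strict monotonicity of $\psi$ gives
$$\psi(x,v)<r<f(x)\ \Longrightarrow\ x\in\mathrm{bd}\,K(\{\psi>r\}),$$
$$\psi(x,v)=\alpha\ \Longrightarrow\ x\in\mathrm{bd}\,K(\{\psi=\alpha\}).$$
The first implication, with $r$ rational, shows that $f(x)=\psi(x,v)$ $\pi$-a.e., and hence $v\in\partial^\varepsilon f(x)$ $\pi$-a.e. The second then shows that $\mu(\{f=\alpha\})=0$. By Lemma 1 and the normalization, the conditional law of $v$ given $x$ is a Dirac mass for $\mu$-a.e. $x$. This defines $T$. □

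In contrast to the Brenier–McCann theorem, solvability is destroyed by every dilation of the target.

**Corollary 1.** *Let $\varepsilon=\pm1$, and let $\mu,\nu$ be as in Theorem 3. Statement (i) holds for $\mu$ and the image of $\nu$ under $v\mapsto tv$ for at most one $t>0$.*

*Proof.* Suppose that it holds for two values, labeled $t,t'$ so that $\varepsilon t'/t>\varepsilon$. Multiplying the transport map for $t$ by $t'/t$ contradicts (iii) for $t'$. □

## 4 Classification of volume preserving quasi-subdifferentials

Let $I\subset\{1,0,-1\}$. In this section, we solve the equation
$$\sum_{\varepsilon\in I}|\partial^\varepsilon f(E)|=|E|\qquad\text{for each compact }E\subset\Omega_f.\tag{2}$$
If $I$ is a singleton, (2) says that one quasi-subdifferential preserves volume. A larger $I$ allows the type to change from point to point.

### 4.1 Solutions generated by $O$-evenly quasiconvex functions

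We first prove a comparison principle for nonsmooth functions, by the usual method of touching with linear functions.

**Lemma 2.** *Let $h$ be a negative, $(-1)$-expanding sublinear function on a proper cone $C$. Then $h\le w_C$ on $C$.*

*Proof.* There are linear maps $L$ arbitrarily close to the identity such that
$$\det L=1,\qquad L(\mathrm{cl}\,C)\setminus\{0\}\subset C.\tag{3}$$
Indeed, fix $e\in C$ and $s\in(0,1)$, and let $L$ multiply the hyperplane $\{x_n=0\}$ by $s$ and the vector $e$ by $s^{1-n}$. The function $w=w_C\circ L^{-1}$ satisfies (1) on $\{w=-1\}$. It suffices to show that $h\le w$ on $LC$.

Otherwise, for some $\tau>1$ the compact set
$$G=\{x\in LC:h(x)=-1,\ w(x)\le-\tau\}$$
satisfies $V(G)>0$. Put $G'=\{x/|w(x)|:x\in G\}$, so that $V(G')\le\tau^{-n}V(G)$.

Let $v\in\partial h(G)$. Since $\langle v,\cdot\rangle\le h<0$, the quotient $w/\langle v,\cdot\rangle$ attains its maximum $\lambda\ge\tau$ on $L(\mathrm{cl}\,C)\setminus\{0\}$ at a point $y$ with $h(y)=-1$. Then $w(y)=\lambda\langle v,y\rangle\le-\tau$, so $y\in G$. Moreover $w\ge\lambda\langle v,\cdot\rangle$ with equality at $y$, so $\lambda v=\nabla w(y)\in\nabla w(G')$. Therefore
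$$V(\partial h(G))\le\tau^{-n}V(\nabla w(G'))\le\tau^{-2n}V(G)<V(G),$$
a contradiction. □

The following properties of affine spheres are standard. We derive them for completeness.

**Lemma 3.** *Let $C,C'$ be proper cones. If $\det L=1$, then $M(LC)=LM(C)$. If $C'\subsetneq C$, then $M(C')\subset\mathrm{int}\,M(C)$.*

*Proof.* By (1) and Lemma 2, $w_C\circ L^{-1}\le w_{LC}$ and $w_{LC}\circ L\le w_C$. This proves the first claim, and also the independence of coordinates.

Similarly, $w_C\le w_{C'}$ on $C'$. Let $u,u'$ be the corresponding solutions on sections $D\supsetneq D'$ by a common hyperplane. Subtracting the logarithms of their equations, we see that $u'-u\ge0$ solves a linear, locally uniformly elliptic equation with nonpositive zeroth order coefficient. It is not identically zero, since $u'=0>u$ on $D\cap\mathrm{bd}\,D'$. By the strong maximum principle, $u'>u$ in $D'$. □

Let $\mathcal G$ be the class of nonconstant, usc, essentially $O$-evenly quasiconvex functions $g$ such that

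- the range of $g$ is dense in $[a,b]=[\inf g,\sup g]$,
- $\mathrm{lev}(g,<,\alpha)$ contains no line for $\alpha<b$.

Equivalently, the sets $C_\alpha=\mathrm{lev}(g,<,\alpha)$, $a<\alpha<b$, form a strictly increasing family of proper cones with
$$C_\alpha=\bigcup_{\beta<\alpha}C_\beta,\qquad\mathrm{cl}\,C_\alpha=\bigcap_{\beta>\alpha}\mathrm{cl}\,C_\beta.\tag{4}$$
Indeed, strict increase expresses the density of the range. Since the cones $C_\beta$, $\beta>\alpha$, have a common interior point, the last equality means $\mathrm{lev}(g,\le,\alpha)\subset\mathrm{cl}\,C_\alpha$, that is, no local minimizer has value $\alpha$. Every such family arises from the function $g(x)=\inf\{\alpha:x\in C_\alpha\}$, where $\inf\emptyset=b$. With the same convention, we define
$$F_g(x)=\inf\{\alpha\in(a,b):x\in M(C_\alpha)\}.$$
The cones $(C_{-\alpha})^*$, $-b<\alpha<-a$, also increase strictly and satisfy (4). Let $g^*\in\mathcal G$ be the corresponding function.

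**Lemma 4.** *Let $g\in\mathcal G$. Then $F_g$ is continuous and essentially $R$-evenly quasiconvex, and for $a<\alpha<b$,*
$$\mathrm{lev}(F_g,\le,\alpha)=M(C_\alpha),\qquad\mathrm{lev}(F_g,<,\alpha)=\mathrm{int}\,M(C_\alpha).\tag{5}$$
*Moreover, $g(x)=\lim_{t\to\infty}F_g(tx)$ and $(F_g)^R=F_{g^*}$.*

*Proof.* Let $L$ satisfy (3) for $C_\alpha$. By (4) and compactness of the unit sphere, $LC_\alpha\subset C_\beta\subset L^{-1}C_\alpha$ for $\beta$ near $\alpha$. By Lemma 3,
$$LM(C_\alpha)\subset M(C_\beta)\subset L^{-1}M(C_\alpha).$$
Letting $L$ tend to the identity and using the strict inclusion in Lemma 3, we obtain
$$\bigcap_{\beta>\alpha}M(C_\beta)=M(C_\alpha),\qquad\bigcup_{\beta<\alpha}M(C_\beta)=\mathrm{int}\,M(C_\alpha).$$
This proves (5), continuity, and the absence of local minimizers in $\Omega_{F_g}$. Each $\mathrm{int}\,M(C_\beta)$ is an intersection of sets $\{\langle v,\cdot\rangle<-1\}$, so $F_g$ is $R$-evenly quasiconvex.

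The function $t\mapsto F_g(tx)$ is nonincreasing for $t>0$, and it falls below $\alpha$ if and only if $x\in C_\alpha$. This gives the limit. Finally, $(F_g)^R$ takes values in $[-b,-a]$, and by (5) and Theorem 2,
$$\mathrm{lev}((F_g)^R,\le,-\alpha)=M(C_\alpha)^-=M(C_\alpha^*).\qquad\square$$

The cones need not depend smoothly on $\alpha$. Hence we prove volume preservation by approximation.

**Theorem 4.** *Let $g\in\mathcal G$ and $f=F_g$. On $\Omega_f$, the sets $\partial^Hf(x)$ and $\partial^Of(x)$ are empty, and $\partial^Rf(x)$ is a singleton $\{T(x)\}$. The map $T$ is a volume preserving homeomorphism from $\Omega_f$ onto $\Omega_{f^R}$, and its inverse is given by $\partial^R(f^R)$.*

*Proof.* Let $x\in\Omega_f$ and $\alpha=f(x)$. By (5), the first assertion holds with $T(x)=\nabla w_{C_\alpha}(x)$. By Theorem 2, $f^R(T(x))=-\alpha$ and $x\in\partial^R(f^R)(T(x))$. The same applies to $f^R=F_{g^*}$, so $T$ is a bijection with the stated inverse.

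Let $E\subset\Omega_f$ be compact and nonempty. Since $f(2x)<f(x)$ on $E$, there is $\rho>0$ with $f(2x+z)<f(x)$ for $x\in E$ and $\|z\|\le\rho$. Hence $\langle T(x),2x+z\rangle<-1$, and $\|T(x)\|\le1/\rho$. As the graph is closed, $T$ is continuous. By symmetry, it remains only to prove $|T(E)|\ge|E|$.

Take $\delta>0$ so small that $[1,1+\delta]E\subset\Omega_f$. There is $\eta>0$ with $f((1+\delta)y)\le f(y)-\eta$ on $E$. Choose $\alpha_0<\dots<\alpha_m$ in $(a,b)$, with mesh less than $\eta$, such that the sets
$$E_j=\{y\in E:\alpha_j\le f(y)<\alpha_{j+1}\}$$
cover $E$. Each $y\in E_j$ is uniquely of the form $y=tx$ with $x\in\mathrm{bd}\,M(C_{\alpha_j})$ and $(1+\delta)^{-1}\le t\le1$. Put
$$T_j(tx)=t^{-1}T(x).$$
In the coordinates $(t,x)$, Lebesgue measure is $nt^{n-1}dt\,dV(x)$. By (1), the injective map $T_j$ multiplies it by $t^{-2n}\ge1$. Thus $|T_j(E_j)|\ge|E_j|$.

We have $T_j(y)\in M(C_{\alpha_j})^-$. On the other hand, $\langle T_j(y),y\rangle=-1$ and $y\in\mathrm{int}\,M(C_{\alpha_{j+1}})$, so $T_j(y)\notin M(C_{\alpha_{j+1}})^-$. Hence the sets $T_j(E_j)$ are disjoint, and their union has measure at least $|E|$.

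By uniform continuity of $T$ near $E$, this union lies in any prescribed neighborhood of the compact set $T(E)$ when $\delta$ is small. Therefore $|T(E)|\ge|E|$. □

**Example 1.** Let $n=2$, and let $g(x)=-x_1/x_2$ for $x_2>0$ and $g(x)=\infty$ otherwise. The affine sphere of the positive quadrant is the hyperbola $2x_1x_2=1$, and $C_\alpha$ is a shear of this quadrant. Hence, for $x_2>0$,
$$F_g(x)=\frac{1-2x_1x_2}{2x_2^2},\qquad T(x)=\Big(-x_2,\ x_1-\frac1{x_2}\Big).$$
One sees directly that $\langle T(x),x\rangle=-1$ and $\det\nabla T=1$.

**Example 2.** Let $q$ be any finite coercive convex function on $\mathbb R^{n-1}$. Put $g(y,t)=q(y/t)$ for $t>0$, and $g=\infty$ otherwise. Then $g\in\mathcal G$. Thus Theorem 4 gives solutions which depend on an arbitrary such function of $n-1$ variables.

### 4.2 For $H$- and $O$-quasi-subdifferentials

Throughout this subsection, $f$ is a nonconstant continuous quasiconvex function satisfying (2). The set $\partial^Of(E)$ is a cone, so its measure is $0$ or $\infty$. Hence it contributes nothing to (2), and we may assume $0\notin I$. For $\inf f<\alpha<\sup f$, put
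$$K_\alpha=\mathrm{lev}(f,\le,\alpha),\qquad C_\alpha=\{tx:t>0,\ x\in\mathrm{int}\,K_\alpha\}.$$

**Lemma 5.** *We have $\mathrm{int}\,K_\alpha=\mathrm{lev}(f,<,\alpha)$. Hence $\Omega_f$ contains no local minimizer, and for $x\in\mathrm{bd}\,K_\alpha$ and $\varepsilon=\pm1$,*
$$\partial^\varepsilon f(x)=\{v:\langle v,x\rangle=\varepsilon=h_{K_\alpha}(v)\}.$$

*Proof.* The set $\mathrm{lev}(f,<,\alpha)$ is nonempty, open and convex. If it is smaller than $\mathrm{int}\,K_\alpha$, then $f=\alpha$ on a closed ball $B$. Each hyperplane meeting $B$ meets $\mathrm{bd}\,B$, so $\partial^\varepsilon f(B)=\partial^\varepsilon f(\mathrm{bd}\,B)$. Then (2) gives $|B|=|\mathrm{bd}\,B|=0$, which is absurd. □

The next lemma turns (2) into two inequalities on each individual level set.

**Lemma 6.** *Let $K=K_\alpha$, $C=C_\alpha$ and $\varepsilon=\pm1$.*

*(i) Let $E\subset C\cap\mathrm{bd}\,K$ be compact, with $\partial^\varepsilon f(x)\ne\emptyset$ for all $x\in E$. Then $V(E)\le V(\partial^\varepsilon f(E))$. If $V(E)>0$, then $\varepsilon\in I$.*

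*(ii) If $\varepsilon\in I$, then $h_K$ is $\varepsilon$-expanding on $\mathrm{int}\,\mathrm{dom}\,h_K$.*

*Proof.* We start with a general estimate. Let $P$ be a nonempty closed convex set, and let $E\subset\mathrm{int}\,\mathrm{dom}\,h_P$ be nonempty and compact, with $h_P=\varepsilon$ on $E$. For $s>0$, put
$$E_s=\{e^{\varepsilon\theta}x:x\in E,\ 0\le\theta\le s\},\qquad Z_s=\Big\{z\in P:\max_{x\in E}\langle z,x\rangle\ge\varepsilon e^{-\varepsilon s}\Big\}.$$
If $z\in P$ and $\langle z,y\rangle\ge\varepsilon$ for some $y\in E_s$, then $z\in Z_s$. The sets $Z_s$ are compact, because $h_P$ is bounded near $E$. They decrease to $\partial h_P(E)$ as $s\downarrow0$.

The maximum in the definition of $Z_s$ is positively homogeneous in $z$, and is at most $\varepsilon$ on $P$. Hence two points of $Z_s$ on one ray differ by a factor of at most $e^s$. In polar coordinates we obtain
$$|E_s|=|e^{\varepsilon ns}-1|\,V(E),\qquad|Z_s|\le(1-e^{-ns})V(Z_s).$$
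Dividing by $ns$, we conclude that
$$|E_s|\le|Z_s|\text{ for all small }s\quad\Longrightarrow\quad V(E)\le V(\partial h_P(E)).\tag{6}$$

(i) Take $P=\{v:h_K(v)\le\varepsilon\}$. Then $h_P\le\varepsilon$ on $K$, so $h_P$ is finite on $C$. On $E$ we have $h_P=\varepsilon$ and $\partial h_P=\partial^\varepsilon f$. For small $s$, we have $E_s\subset\Omega_f$. If $x\in E$, $v\in\partial^\varepsilon f(x)$ and $\theta\ge0$, then $\langle v,e^{\varepsilon\theta}x\rangle\ge\varepsilon$, so $f\ge\alpha$ on $E_s$. By Lemma 5, $\partial^\varepsilon f(E_s)\subset P$, and therefore $\partial^\varepsilon f(E_s)\subset Z_s$.

We claim that $\partial^{-\varepsilon}f$ is empty near $E$. For $x\in E$, choose $\lambda>0$ with $\lambda x\in\mathrm{int}\,K$. Since $\partial^\varepsilon f(x)\ne\emptyset$, we have $\lambda\varepsilon<\varepsilon$. For $y$ near $x$ we have $f(\lambda y)<f(y)$, so an element of $\partial^{-\varepsilon}f(y)$ would give $-\lambda\varepsilon<-\varepsilon$. This proves the claim.

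For small $s$, equation (2) now gives $|E_s|\le|Z_s|$ if $\varepsilon\in I$, and $|E_s|=0$ otherwise. Both assertions follow.

(ii) Take $P=K$, and let $E$ be as in the general estimate. Since $\partial h_K(E)\subset\mathrm{bd}\,K$, we have $Z_s\subset\Omega_f$ for small $s$.

For $v\in E_s$, the set $K\cap\{\langle v,\cdot\rangle\ge\varepsilon\}$ is a nonempty closed subset of $Z_s$. Thus $f$ attains its minimum over $\{\langle v,\cdot\rangle\ge\varepsilon\}$ at some $x\in Z_s$. As $x$ is not a local minimizer, $\langle v,x\rangle=\varepsilon$, that is, $v\in\partial^\varepsilon f(x)$. Hence
$$|E_s|\le|\partial^\varepsilon f(Z_s)|\le|Z_s|,$$
and (6) applies. □

**Theorem 5.** *Let $f$ be a nonconstant continuous quasiconvex function satisfying (2). Then for $\inf f<\alpha<\sup f$,*
$$K_\alpha\subset(K_\alpha)_\infty=\mathrm{cl}\,C_\alpha,\qquad0\notin K_\alpha.$$
*In particular, $\partial^Hf$ is empty on $\Omega_f$, and $-1\in I$.*

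*Proof.* Write $K=K_\alpha$ and $C=C_\alpha$. Both $K$ and $K_\infty$ lie in $\mathrm{cl}\,C$. The gauge
$$p(x)=\inf\{s>0:x\in sK\}$$
is finite and sublinear on $C$, and vanishes exactly on $C\cap K_\infty$. We show that $p\equiv0$.

Suppose not. If $x\in C$ and $p(x)=1$, then $x\in\mathrm{bd}\,K$ and $\lambda x\in\mathrm{int}\,K$ for some $\lambda\in(0,1)$. Thus each nonzero outer normal $v$ at $x$ satisfies $\langle v,x\rangle>0$, and $\emptyset\ne\partial^Hf(x)\subset\partial p(x)$. By Lemma 6(i), $p$ is $1$-expanding and $1\in I$.

*Step 1: $K$ is bounded.* Suppose that $K_\infty\ne\{0\}$. We find $r\in K_\infty\setminus\{0\}$ and a closed ball $B\subset C$ such that the half-cylinder $Q=B+[0,\infty)r\subset C$ misses $K_\infty$.

If $K_\infty$ misses $C\setminus\{0\}$, then $0\notin C$, and any choice works. Otherwise the connected set $C\setminus\{0\}$ meets both $K_\infty$ and its complement, so it contains some $r\in\mathrm{bd}\,K_\infty$. We then take $B$ strictly beyond a supporting hyperplane of $K_\infty$ at $r$.

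Since $0\le p(x+tr)\le p(x)$ for $t\ge0$, the function $p$ is bounded by some $m$ on a uniform neighborhood of $Q$. Thus $\partial p(Q)$ is bounded. For $E=\{x/p(x):x\in Q\}$, we have $\partial p(E)=\partial p(Q)$ and $V(E)\ge|m^{-1}Q|=\infty$. This is impossible, since $p$ is $1$-expanding.

*Step 2: $0\in\mathrm{int}\,K$, and $K$ has the same volume as $K^\circ=\{h_K\le1\}$.* By Step 1, $h_K$ is finite everywhere and $0\in\mathrm{int}\,K^\circ$. By Lemma 6(ii),
$$|\{0<h_K\le1\}|=V(\{h_K=1\})\le V(K)<\infty.\tag{7}$$
If $0\notin\mathrm{int}\,K$, the cone $\{h_K\le0\}$ has a boundary point $r\ne0$. Take a ball $B\subset K^\circ$ strictly beyond a supporting hyperplane of this cone at $r$. Then $B+[0,\infty)r\subset\{0<h_K\le1\}$, contrary to (7).

Hence $0\in\mathrm{int}\,K$, and (7) reads $|K^\circ|\le|K|$. Lemma 6(i) with $E=\mathrm{bd}\,K$ gives the reverse inequality.

*Step 3: a contradiction.* Take $\beta$ with $f(0)<\beta<\alpha$. The set $K_\beta$ is bounded, so its gauge is not identically zero, and Step 2 applies to it. Therefore
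$$|K_\beta|=|K_\beta^\circ|\ge|K_\alpha^\circ|=|K_\alpha|.$$
This is impossible, because $K_\beta$ is a compact subset of $\mathrm{int}\,K_\alpha$.

Thus $p\equiv0$, and $(K_\alpha)_\infty=\mathrm{cl}\,C_\alpha$ for each $\alpha$. If $0\in K_\alpha$, then $C_\beta=\mathbb R^n$, and so $K_\beta=\mathbb R^n$, for $\alpha<\beta<\sup f$. This is impossible.

Finally, $x\in K_\alpha$ implies $2x\in K_\alpha$. By Lemma 5, $\partial^Hf$ is empty on $\Omega_f$, and (2) forces $-1\in I$. □

### 4.3 For the $R$-quasi-subdifferential

We can now show that Theorem 4 describes all continuous solutions.

**Theorem 6.** *Let $n\ge2$, let $I\subset\{1,0,-1\}$, and let $f:\mathbb R^n\to\overline{\mathbb R}$ be a nonconstant continuous quasiconvex function. Then the following statements are equivalent:*

*(i) $f$ satisfies (2),*

*(ii) $-1\in I$, and $f=F_g$ for some $g\in\mathcal G$.*

*The function $g$ is unique, and is given by $g(x)=\lim_{t\to\infty}f(tx)$.*

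*Proof.* Theorem 4 shows that (ii) implies (i), and Lemma 4 gives the last assertion.

Assume (i). By Theorem 5, $-1\in I$. Let $K=K_\alpha$ and $C=C_\alpha$ be as in Section 4.2. We show that $K=M(C)$.

By Theorem 5, $0\notin K$ and $tK\subset K$ for $t\ge1$. Hence
$$h(x)=-\sup\{s>0:x\in sK\}$$
is a finite negative sublinear function on $C$, and $K\cap C=\{h\le-1\}$. If $h(x)=-1$, then $x\in\mathrm{bd}\,K$ and $\lambda x\in\mathrm{int}\,K$ for some $\lambda>1$. It follows that $\emptyset\ne\partial^Rf(x)\subset\partial h(x)$. By Lemma 6(i), $h$ is $(-1)$-expanding.

All subgradients of $h$ lie in the polar cone of $C$, which therefore has positive measure. Thus $C$ is proper. By Lemma 2, $h\le w_C$, that is,
$$M(C)\subset K.$$

For the reverse inclusion we use the dual side. Since $K\subset K_\infty=\mathrm{cl}\,C$ and $0\notin K$, we have $\mathrm{int}\,\mathrm{dom}\,h_K=C^*$, and $h_K<0$ on $C^*$. By Lemma 6(ii) and Lemma 2, $h_K\le w_{C^*}$. Hence $h_K\le-1$ on $M(C^*)$, and Theorem 2 gives
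$$K\subset M(C^*)^-=M(C).$$

It remains to check the conditions on the cones. They increase strictly, because $f$ takes every value between $\inf f$ and $\sup f$, and $K_\alpha=M(C_\alpha)$. The first equality in (4) follows from Lemma 5.

For the second, let $C'$ be the interior of $\bigcap_{\beta>\alpha}\mathrm{cl}\,C_\beta$. It is a proper cone with $C_\alpha\subset C'\subset C_\beta$ for all $\beta>\alpha$. Therefore
$$M(C_\alpha)\subset M(C')\subset\bigcap_{\beta>\alpha}K_\beta=M(C_\alpha).$$
By Lemma 3, $C'=C_\alpha$, which gives the second equality in (4). Hence the cones define some $g\in\mathcal G$, and $f=F_g$. □

Continuity cannot be weakened to upper semicontinuity in Theorem 6.

**Example 3.** Let $g\in\mathcal G$, and let $W$ be an open ball in $\Omega_{F_g}$. Put $f=F_g$ on $W$ and $f=\infty$ elsewhere. Then $f$ is usc and quasiconvex, $\Omega_f=W$, and $\partial^Rf=\partial^RF_g$ on $W$. Thus $f$ satisfies (2) with $I=\{-1\}$, although its level sets are bounded.

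## 5 Conclusion

We have studied how the three quasi-subdifferentials act on measures in $\mathbb R^n$, $n\ge2$. Under the assumptions of Theorem 3, transport by $\partial^\varepsilon f$ is possible exactly when there is one and only one coupling with $\langle v,x\rangle\ge\varepsilon$.

For nonconstant continuous quasiconvex functions, only the $R$-quasi-subdifferential can preserve volume on $\Omega_f$, and mixing the three types gives no further solutions. Each solution is determined by its radial limit, which can be any member of $\mathcal G$. Its level surfaces in $\Omega_f$ are automatically smooth and strictly convex, its $R$-quasi-subdifferential is a homeomorphism there, and its $R$-quasiconjugate is again a solution.

## References

[1] Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44, 375–417 (1991)

[2] Calabi, E.: Improper affine hyperspheres of convex type and a generalization of a theorem by K. Jörgens. Michigan Math. J. 5, 105–126 (1958)

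[3] Cheng, S.-Y., Yau, S.-T.: On the regularity of the Monge-Ampère equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$. Comm. Pure Appl. Math. 30, 41–68 (1977)

[4] De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)

[5] Figalli, A.: The Monge-Ampère Equation and Its Applications. European Mathematical Society, Zürich (2017)

[6] Fox, D. J. F.: A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. arXiv:1206.3176 (2012)

[7] Gangbo, W., McCann, R. J.: The geometry of optimal transportation. Acta Math. 177, 113–161 (1996)

[8] Gigena, S.: On a conjecture by E. Calabi. Geom. Dedicata 11, 387–396 (1981)

[9] Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)

[10] Jörgens, K.: Über die Lösungen der Differentialgleichung $rt-s^2=1$. Math. Ann. 127, 130–134 (1954)

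[11] Klartag, B.: Affine hemispheres of elliptic type. St. Petersburg Math. J. 29, 107–138 (2018)

[12] Loftin, J.: Survey on affine spheres. arXiv:0809.1186 (2008)

[13] McCann, R. J.: Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. 80, 309–323 (1995)

[14] Pogorelov, A. V.: On the improper convex affine hyperspheres. Geom. Dedicata 1, 33–46 (1972)

[15] Rader, T.: The existence of a utility function to represent preferences. Rev. Econ. Stud. 30, 229–232 (1963)

[16] Suzuki, S.: Quasiconjugate duality and optimality conditions for quasiconvex optimization. J. Global Optim. 92, 279–293 (published online 2024)

[17] Thach, P. T.: Diewert-Crouzeix conjugation for general quasiconvex duality and applications. J. Optim. Theory Appl. 86, 719–743 (1995)
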